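# Approximate Policy Evaluation for Markov Decision Processes via Uniform Aggregations with Sublinear Horizon Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the evaluation of a fixed policy in a $\gamma$-discounted Markov decision process with $n$ states, using an abstract model that averages rewards and transitions uniformly over clusters. Existing maximum-norm bounds multiply the variation within clusters by the horizon $H=1/(1-\gamma)$. To reach a given precision, the best general guarantee therefore uses $H$ times as many clusters as are needed merely to represent the value function. We prove that, for every model, a partition built with knowledge of the value function reduces this overhead to $O(H^{3/4}\log^{3/2}n)$. For transition matrices of rank $c$ the overhead is $O(H^{1/2}\log^{3/2}n)$, provided that at least $cH$ clusters are allowed. We also show that an overhead of order $\sqrt{H\log n}$ can be necessary at rank one, and that no bound sublinear in $H$ can be independent of $n$. The results concern the size of the abstract model, not the time needed to find it.

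## 1 Introduction

Dynamic programming computes optimal policies for Markov decision processes (MDPs) by updating value functions over the whole state space [9]. State aggregation reduces this effort by grouping states into clusters and solving the smaller model that results. Its quality is governed by the trade-off between the number of clusters and the error in the value function.

Abate, Češka and Kwiatkowska [1] use aggregation within policy iteration. They evaluate each policy on a uniformly averaged model, and refine the partition whenever an explicit error bound exceeds a tolerance $\theta$. That bound, their Theorem 1, accumulates the within-cluster deviations of rewards and transitions over the horizon $H=1/(1-\gamma)$.

The best general trade-off that we know of follows from the bound of Tsitsiklis and Van Roy [11]: the error is at most $H$ times the variation of the value function within clusters. If $m_0$ clusters represent the value function to precision $\theta$, then $m_0\lceil H\rceil$ clusters allow the abstract model to compute it to that precision. We call the ratio of these two numbers the *overhead*.

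In this work we keep the abstract model of [1] and bound the same error as its Theorem 1. We change only the partition, which we choose so that the errors of different clusters largely cancel.

**Key Contributions.** For a fixed policy of an MDP with $n$ states, and with its value function available to the construction, we obtain the following results.

- An overhead of $O(H^{3/4}\log^{3/2}n)$ suffices, with no assumption on the dynamics (Theorem 1). For rewards in $[0,1]$ and $\theta\le H$, the number of clusters is $O(H^{7/4}\log^{3/2}n/\theta)$, against the earlier $O(H^2/\theta)$.
- The exponent $3/4$ improves to $1/2$ once $cH$ clusters are allowed, where $c$ is a parameter of the transition matrix that is at most its rank (Theorem 3).
- The exponent cannot be below $1/2$, and some dependence on $n$ is unavoidable (Theorem 4).
- The gain is specific to policy evaluation: for the aggregated optimality equation, an overhead of order $H$ can be necessary (Proposition 1).

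**Related Work.** Adaptive aggregation goes back to Bertsekas and Castañon [2]. Chen et al. [3] group states by their current values, and Forghieri et al. [4] split clusters according to Bellman updates. Both analyses retain the factor $H$. Li and Bertsekas [7] extend the bound of [11] to soft aggregation, and ask whether it can be improved by selecting the aggregate states with prior knowledge of the value function. For uniform hard aggregation, our results give a positive answer for evaluation and a negative worst-case answer for optimisation.

Interval models [5] and the bounds in [8] quantify the error of a given aggregation. Van Roy [12] gains a horizon factor in an averaged policy loss by replacing uniform weights with invariant ones. Hilder and Sharma [6] also use invariant weights, together with a log-Sobolev inequality within clusters. We keep uniform weights and the maximum norm. Our hyperbolic cosine potential is borrowed from Spencer's balancing games [10].

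## 2 Notations and Problem Setup

**Model Syntax.** An MDP has a set $S$ of $n$ states, a finite action set $A$, transition probabilities $P_a(s,s')$ and real rewards $g(s,a)$. A policy $\mu:S\to A$ induces a stochastic matrix $P_\mu$ and a reward vector $g_\mu$. We fix $\gamma\in(0,1)$ and write
$$H=\frac1{1-\gamma},\qquad \Lambda=\log_2(4n).$$
The symbol $\|\cdot\|$ denotes the maximum norm.

**Decision Problem and Policy Iteration.** Let $T_\mu V=g_\mu+\gamma P_\mu V$, and let $TV=\max_\mu T_\mu V$ componentwise. Both operators are monotone $\gamma$-contractions. Their fixed points are the value $J_\mu$ of $\mu$ and the optimal value $J^*$, respectively [9]. Policy iteration alternates between evaluating $J_\mu$ and updating $\mu$. When the policy is fixed we write $P,g,J$ for $P_\mu,g_\mu,J_\mu$.

## 3 New Approximate Policy Evaluation

### 3.1 State-Space Aggregation

Let $\mathcal P=\{S_1,\dots,S_k\}$ be a partition of $S$. Put $N_i=|S_i|$, and let $\alpha(s)$ be the index of the cluster containing $s$. As in [1], the abstract model is
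$$\bar P(i,j)=\frac1{N_i}\sum_{s\in S_i}\sum_{s'\in S_j}P(s,s'),\qquad \bar g_i=\frac1{N_i}\sum_{s\in S_i}g(s).$$
A vector $r\in\mathbb R^k$ is de-aggregated as $\tilde r(s)=r_{\alpha(s)}$. The abstract operator $\bar Tr=\bar g+\gamma\bar Pr$ satisfies
$$(\bar Tr)_i=\frac1{N_i}\sum_{s\in S_i}(T_\mu\tilde r)(s).\tag{1}$$
Let $\bar J$ be its fixed point and $\tilde J$ the de-aggregation of $\bar J$. For an initial function $J_0$ with cluster averages $\bar J_0$, let $\tilde J^t$ be the de-aggregation of $\bar T^t\bar J_0$.

Write $\operatorname{osc}(\mathcal P)$ for the largest difference between two values of $J$ in one cluster. The bound of [11] (see also [7, Proposition 1]) states that
$$\|\tilde J-J\|\le H\operatorname{osc}(\mathcal P).\tag{2}$$

We work with the stochastic matrix $K=(1-\gamma)(I-\gamma\bar P)^{-1}$, and need two elementary properties of it.

**Lemma 1.** *For all clusters $i,j$ we have $K(i,j)\le K(j,j)$. For $a\ne b$,*
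$$[K(a,a)-K(b,a)]+[K(b,b)-K(a,b)]\ge 1/H.$$

*Proof.* Kill the abstract chain with probability $1-\gamma$ before each transition. Then $HK(i,j)$ is the expected number of visits to $j$ starting from $i$. It equals $HK(j,j)$ times the probability of reaching $j$, which proves the first claim.

Now observe the killed chain only at its visits to $\{a,b\}$. From $a$, let $p_a$ be the probability that the next such visit is to $b$, and $e_a>0$ the probability that there is no further visit. Define $p_b,e_b$ symmetrically. The block of $HK$ indexed by $\{a,b\}$ is
$$\begin{pmatrix}p_a+e_a&-p_a\\-p_b&p_b+e_b\end{pmatrix}^{-1}=\frac1D\begin{pmatrix}p_b+e_b&p_a\\p_b&p_a+e_a\end{pmatrix},$$
where $D=(p_a+e_a)e_b+p_be_a\le e_a+e_b$. The sum in the statement equals $(e_a+e_b)/(HD)$. □

### 3.2 Adaptive Merging: Quantification and Use of Error Bounds

**Adaptive Merging.** Fix $\theta>0$ and a partition $\mathcal P_0$ with $\operatorname{osc}(\mathcal P_0)\le\theta$. We call its $m_0$ sets *cells*. The scheme starts from singletons and repeatedly merges two clusters of the same cell. Since values are linear in rewards, we rescale so that $\theta=4\Lambda$.

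**Definition 1.** *A configuration consists of a refinement of $\mathcal P_0$ into $k$ clusters and a vector $r\in\mathbb R^k$. Its deviation, residual and potential are*
$$x=\tilde r-J,\qquad u=H(r-\bar Tr),\qquad \Psi=\sum_{j=1}^k\cosh u_j+\sum_{s\in S}\cosh x_s.$$
*It is safe if $\ln(2\Psi)\le2\Lambda$. For each cluster $j$ put*
$$h_j=\frac1\Psi\sum_sK(\alpha(s),j)\sinh x_s,\qquad d_j=h_j+\frac{\sinh u_j}{\Psi},$$
$$\pi_j=\frac1\Psi\Big(\cosh u_j+\sum_sK(\alpha(s),j)\cosh x_s\Big).$$
*Cluster $j$ is light if $\pi_j\le8/k$.*

We have $\sum_j\pi_j=1$ and $|h_j|,|d_j|\le\pi_j$. In particular, at most $k/8$ clusters are not light.

A safe configuration has $\|x\|,\|u\|\le2\Lambda$. Since $\bar J=r-Ku$, it satisfies
$$\|\tilde J-J\|\le\|x\|+\|u\|\le\theta.\tag{3}$$
Moreover, the values $r_j$ of the clusters in any one cell lie in an interval of length $8\Lambda$.

A *shift* by $z\in\mathbb R^k$ replaces $r$ with $r+Kz$. It adds $z$ to $u$ and $(Kz)_{\alpha(s)}$ to $x_s$. For $|t|\le1$, the inequality $e^t\le1+t+t^2$ gives
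$$\cosh(v+t)\le\cosh v+t\sinh v+t^2\cosh v.\tag{4}$$
Define the *cost* of a move as the relative increase of $\Psi$. By (4) and Jensen's inequality, a shift with $\|z\|\le1$ has cost at most
$$\sum_jd_jz_j+\sum_j\pi_jz_j^2.\tag{5}$$

Two clusters $a,b$ with $r_a=r_b$ can be joined without changing $\tilde r$. By (1), their union has residual $(N_au_a+N_bu_b)/(N_a+N_b)$, and the other residuals are unchanged. Hence joining does not increase $\Psi$.

For two clusters $a,b$ of the same cell, we use two kinds of merge. Each is a shift that equalises $r_a$ and $r_b$, followed by a join.

- **Spread merge.** Let $D_{ab}(j)=K(a,j)-K(b,j)$ for light $j$, and $D_{ab}(j)=0$ otherwise. This merge is available if $4|r_a-r_b|\le\|D_{ab}\|_2$. It uses $z=(r_b-r_a)D_{ab}/\|D_{ab}\|_2^2$, or $z=0$ if $r_a=r_b$.
- **Transfer merge.** This merge uses the equalising shift that is supported on $\{a,b\}$ and satisfies $N_az_a+N_bz_b=0$. By Lemma 1 this shift exists and is unique. The residual of the union is the weighted average of the *old* residuals, so $\sum_j\cosh u_j$ does not increase, however large $z$ is.

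**Algorithm 1.** Adaptive merging for approximate policy evaluation

```
Require: P, g, J, cells P0, target number of clusters m
1: start from the partition into singletons, with r = J
2: while there are more than m clusters do
3:     if ||d||_1 > 1/n then shift by z = -(||d||_1 / 2) sign(d)
4:     else perform a spread or transfer merge of least cost
5: return the partition
```

**Quantification of Error Bounds.** The following is our main result.

**Theorem 1 (Error Bounds on Approximate Evaluation of a Given Policy).** *Fix a policy $\mu$ of an MDP with $n$ states, a tolerance $\theta>0$, and a partition $\mathcal P_0$ into $m_0$ cells with $\operatorname{osc}(\mathcal P_0)\le\theta$. There is a refinement of $\mathcal P_0$ with at most*
$$m_0\big\lceil 2^{10}\Lambda^{3/2}H^{3/4}\big\rceil$$
*clusters whose uniformly aggregated value satisfies $\|\tilde J-J_\mu\|\le\theta$. For every $J_0$ and $t\ge0$,*
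$$\|\tilde J^t-J_\mu\|\le\theta+\gamma^t\big(\theta+\|J_0-J_\mu\|\big).$$
*Given the model and $J_\mu$, the refinement can be found with polynomially many (in $n$) real arithmetic operations, comparisons and evaluations of elementary functions.*

*Proof.* Set
$$\Gamma=4\sqrt H,\qquad L=2^9\Lambda^{3/2}\sqrt{H\Gamma},\qquad m=m_0\lceil L\rceil.$$
If $L>H$, split each cell by value into $\lceil H\rceil$ parts of oscillation at most $\theta/H$, and apply (2). We therefore assume $L\le H$ and run Algorithm 1.

Consider a safe configuration with $k>m$ clusters and $\|d\|_1\le1/n$. Put $\ell=k/m_0$, so that
$$\ell>L\ge L^2/H=2^{18}\Lambda^3\Gamma.\tag{6}$$
Steps 1–3 show that some merge has cost at most
$$\frac1k+\frac{\Lambda m^2}{k^3}.\tag{7}$$
By *cutting into $p$ pieces* we mean dividing each cell's value interval, of length $8\Lambda$, into $p$ equal parts and grouping the clusters of that cell accordingly.

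*Step 1: spread merges are cheap.* The shift of an available spread merge is supported on light clusters and has $\|z\|_2\le1/4$. By (5), the cost is at most $1/(4n)+1/(2k)\le1/k$. For Steps 2 and 3, assume that no spread merge is available.

*Step 2: many clusters are seldom revisited.* We claim that
$$\text{at least }k/2\text{ clusters }j\text{ are light and satisfy }K(j,j)\le\Gamma/H.\tag{8}$$
By assumption, $\|D_{ab}\|_2<4|r_a-r_b|$ for distinct clusters in the same cell, so their values are distinct. Sort each cell by value. For light $j$ define
$$\mathcal E_j=\sum_{(a,b)}\frac{(K(a,j)-K(b,j))^2}{r_b-r_a},$$
where the sum is over the consecutive pairs of all cells. Then
$$\sum_{j\text{ light}}\mathcal E_j\le16\sum_{(a,b)}(r_b-r_a)\le128\Lambda m_0.$$

Cut into $p=\lceil(\Lambda^2\ell)^{1/3}\rceil\le2(\Lambda^2\ell)^{1/3}$ pieces. Each of the following four sets has at most $k/8$ members:

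- the clusters that are not light;
- the light clusters with $\mathcal E_j>1024\Lambda/\ell$;
- the clusters with $\sum_iK(i,j)>8$, since the entries of $K$ sum to $k$;
- the clusters in pieces with fewer than $\ell/(8p)$ members, since there are $m_0p$ pieces.

Let $j$ lie in none of these sets. Some cluster $i$ in its piece has $K(i,j)\le64p/\ell$. The Cauchy–Schwarz inequality along the consecutive pairs between $i$ and $j$ gives
$$K(j,j)\le K(i,j)+\sqrt{\mathcal E_j\,|r_i-r_j|}\le\frac{64p}{\ell}+\frac{91\Lambda}{\sqrt{\ell p}}\le2^8\Big(\frac\Lambda\ell\Big)^{2/3}.$$
Since $\ell\ge2^{10}\Lambda H^{3/4}$, the right-hand side is at most $4H^{-1/2}=\Gamma/H$. This proves (8).

*Step 3: some transfer merge is cheap.* Write $\kappa=\Gamma/H$. Cut into $\lceil16\Lambda\Gamma\rceil\le17\Lambda\Gamma$ pieces, each of width at most $1/(2\Gamma)$. Group the clusters in (8) by piece and by $\lfloor\log_2N_j\rfloor$. There are at most $17m_0\Lambda^2\Gamma$ groups, so one of them has $q+1\ge\ell/(34\Lambda^2\Gamma)$ members. By (6) this number is at least 2, and hence
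$$q\ge\frac{\ell}{68\Lambda^2\Gamma}.$$
Label these clusters $0,\dots,q$ in order of value. Their sizes lie in $[N,2N)$ for some $N$. Put $\omega_j=N/N_j\in(1/2,1]$.

For $e=1,\dots,q$, consider the transfer merge of $a=e-1$ and $b=e$. Its shift has the form $z_a=f_e\omega_a$, $z_b=-f_e\omega_b$, where
$$r_b-r_a=f_e\big(\omega_a[K(a,a)-K(b,a)]+\omega_b[K(b,b)-K(a,b)]\big).$$
Lemma 1 gives $0\le f_e\le2H(r_b-r_a)$, and so $\sum_ef_e\le1/\kappa$. Lemma 1 and (8) then give, for every cluster $i$,
$$|(Kz)_i|\le f_e\kappa\le1,\qquad (Kz)_i^2\le f_e^2\kappa\,\big(K(i,a)+K(i,b)\big).$$

The residual part of $\Psi$ does not increase under this merge. Applying (4) to the deviation part, and using $\pi_a+\pi_b\le16/k$, we find that the cost is at most $f_e\beta_e$, where
$$\beta_e=\omega_{e-1}h_{e-1}-\omega_eh_e+16\kappa f_e/k.$$
The terms in $h$ telescope, and $|h_j|\le8/k$ for light $j$. Hence $\sum_e\beta_e\le32/k$.

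If some $\beta_e\le0$, the corresponding merge has non-positive cost. Otherwise the Cauchy–Schwarz inequality gives
$$\min_ef_e\beta_e\le\frac1{q^2}\Big(\sum_e\sqrt{f_e\beta_e}\Big)^2\le\frac{32}{\kappa kq^2}\le\frac{2^{18}H\Gamma\Lambda^4}{k\ell^2}=\frac{\Lambda L^2}{k\ell^2}\le\frac{\Lambda m^2}{k^3}.$$
This establishes (7).

*Step 4: safety and termination.* Initially $x=0$, $u=0$ and $\Psi=2n$. Since $\|d\|_1\le1$, bound (5) shows that a shift on line 3 has cost at most $-\|d\|_1^2/4\le-1/(4n^2)$. By induction on the moves, using (7) at each merge,
$$\ln(2\Psi)\le\ln(4n)+\sum_{k=m+1}^n\Big(\frac1k+\frac{\Lambda m^2}{k^3}\Big)\le\Big(2\ln2+\frac12\Big)\Lambda<2\Lambda.$$
Thus every configuration reached is safe.

Since $\Psi\ge1$, line 3 performs at most $8n^2\Lambda$ shifts, and there are fewer than $n$ merges. Each iteration needs one matrix inversion and the comparison of $O(n^2)$ candidates. The algorithm therefore stops after polynomially many operations, and (3) gives $\|\tilde J-J\|\le\theta$.

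Finally, $\bar J_0-\bar J$ consists of the cluster averages of $J_0-\tilde J$, so its norm is at most $\|J_0-J\|+\theta$. The bound on $\tilde J^t$ follows because $\bar T$ is a $\gamma$-contraction. □

*Remark 1.* Choose $\mathcal P_0$ with $m_0$ minimal. Any piecewise constant function within $\theta$ of $J$ has at least $m_0/2$ pieces, since each piece splits into two sets of oscillation at most $\theta$. On every instance, Theorem 1 is thus within a factor $O(H^{3/4}\Lambda^{3/2})$ of the smallest representation. For rewards in $[0,1]$ we have $m_0\le\lceil H/\theta\rceil$, which gives the count stated in Sect. 1.

Theorem 1 can supply the evaluation step of policy iteration. The next statement uses a known device, switching actions only on a certain improvement (see, for example, [13]). We claim no novelty for it.

**Theorem 2 (Bounds on Sub-optimality of Approximate Policy Iteration).** *Evaluate each policy $\mu$ by the function $\tilde J$ of Theorem 1. Switch to an action greedy for $\tilde J$ exactly at those states where $T\tilde J>T_\mu\tilde J+2\gamma\theta$. The iteration terminates, and its final policy satisfies $\|J^*-J_\mu\|\le4\gamma H\theta$.*

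*Proof.* Let $\mu'$ be the updated policy. At a switched state,
$$T_{\mu'}J_\mu\ge T\tilde J-\gamma\theta>T_\mu\tilde J+\gamma\theta\ge J_\mu,$$
and elsewhere $T_{\mu'}J_\mu=J_\mu$. By monotonicity, $J_{\mu'}\ge J_\mu$, strictly at the switched states, so no policy repeats. At termination,
$$TJ_\mu\le T\tilde J+\gamma\theta\le T_\mu\tilde J+3\gamma\theta\le J_\mu+4\gamma\theta.$$
Iterating $T$ gives the claim. □

### 3.3 Tighter Bounds for Low-Rank Dynamics

The loss beyond $\sqrt H$ in Theorem 1 comes from Step 2, which allows about $\sqrt H$ visits to a typical cluster. For many models the number of visits is bounded. Define
$$c(P)=\sum_{s'}\max_sP(s,s').$$

We have $c(P)\le\operatorname{rank}P$, by the standard maximal-volume argument. Choose rows of $P$ that form a basis of its row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$, and is therefore dominated by their sum.

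**Theorem 3 (Square-Root Overhead).** *Theorem 1 also holds with the number of clusters bounded by*
$$m=\max\Big\{m_0\big\lceil2^{10}\Lambda^{3/2}H^{1/2}\big\rceil,\ \lceil c(P)H\rceil\Big\}.$$

*Proof.* Repeat the proof of Theorem 1 with $\Gamma=4$ and this $m$. Outside Step 2, that proof uses only $\Gamma\ge1$, the formula for $L$, and $m\ge m_0\lceil L\rceil$. It remains to verify (8).

Put $c_j=\sum_{s'\in S_j}\max_sP(s,s')$. Then $\bar P(i,j)\le c_j$ for every $i$, so $\bar P^t(j,j)\le c_j$ for all $t\ge1$. Hence $K(j,j)\le1/H+c_j$. Since $\sum_jc_j=c(P)\le k/H$, at most $k/3$ clusters have $c_j>3/H$. Discarding these and the clusters that are not light leaves more than $k/2$ clusters, each with $K(j,j)\le4/H$. □

## 4 Analytical Evaluation

We assess the bounds on explicit models. In Sects. 4.1 and 4.2 there is one action, and every row of $P$ equals a distribution $\lambda$, so that $c(P)=1$. Let $\tilde g$ be the de-aggregation of $\bar g$. Then $J=g+\gamma H\lambda g$ and $\tilde J=\tilde g+\gamma H\lambda\tilde g$. Since $1+\gamma H=H$,
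$$\|\tilde J-J\|\ge\lambda(\tilde J-J)=H\,\lambda(\tilde g-g).\tag{9}$$

### 4.1 Comparison with Earlier Bounds

Let $S=\{1,\dots,2m\}$ and $g(s)=s$, and let $\lambda$ be uniform on the odd states. Every partition with at most $m$ clusters has oscillation at least 1, so the right-hand side of (2) is at least $H$.

The largest deviation $Y$ of a reward from its cluster average is at least $1/2$. The bound in [1, Theorem 1] contains the term $\sum_{i\le t}\gamma^iY$, whose limit is at least $H/2$. The same holds for the worst cluster in the sharper bounds of [1, Sect. 3.3].

For the equal-width partition $\{1,2\},\{3,4\},\dots$, the true error is also at least $H/2$, by (9).

In contrast, let $L'=\lceil2^{10}\Lambda^{3/2}\sqrt H\rceil$ and suppose that $m\ge\max\{L',H\}$. Divide $S$ into $\lfloor m/L'\rfloor$ nearly equal intervals, each of oscillation at most $4L'$. Theorem 3 gives a partition with at most $m$ clusters and error at most $4L'=O(\sqrt H\,\Lambda^{3/2})$.

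### 4.2 Lower Bound on the Number of Clusters

**Theorem 4 (Necessary Overhead).** *Let $m_0\ge1$ and $1\le q\le H/6$ be integers, and put $\theta=q$. There is a one-action MDP with a rank-one transition matrix and $n\le m_0q^2e^{6q^2/H}$ states such that:*

1. *some partition into $m_0$ cells has oscillation at most $\theta$;*
2. *every partition with $\|\tilde J-J\|\le\theta$ has at least $m_0q/2$ clusters.*

*Proof.* Put $\delta=6q/H\le1$, $M_0=1$ and $M_{j+1}=\lceil(1+\delta)M_j\rceil$. By induction, $M_j\le(j+1)(1+\delta)^j$, which is at most $qe^{\delta q}$ for $j<q$.

For $0\le b<m_0$ and $0\le j<q$, create a *level* of $M_j$ states. Each of them has reward $3qb+j$ and probability $\lambda(s)=1/(m_0qM_j)$. This gives the stated bound on $n$. The levels with a common $b$ form a cell. Since $J-g$ is constant, the first claim holds.

Consider a partition with $k$ clusters and error at most $q$. Values in different cells differ by more than $2q$, so every cluster lies within one cell. If $s,s'$ lie in one cell and $g(s')>g(s)$, then $\lambda(s)\ge(1+\delta)\lambda(s')$. Consequently
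$$(\lambda(s)-\lambda(s'))(g(s')-g(s))\ge\frac\delta3\big(\lambda(s)+\lambda(s')\big).$$
Let $C$ range over clusters and $U$ over levels. Then
$$\begin{aligned}\lambda(\tilde g-g)&=\sum_C\frac1{|C|}\sum_{\{s,s'\}\subseteq C}(\lambda(s)-\lambda(s'))(g(s')-g(s))\\&\ge\frac\delta3\Big(1-\frac1{m_0q}\sum_C\sum_U\frac{|C\cap U|^2}{|C|\,|U|}\Big)\ge\frac\delta3\Big(1-\frac k{m_0q}\Big).\end{aligned}$$
The subtracted sum accounts for the ordered pairs within a common level, and the last inequality uses $|C\cap U|\le|U|$. By (9), $q\ge2q\,(1-k/(m_0q))$, which gives $k\ge m_0q/2$. □

*Remark 2.* For large $H$, take $m_0=\lceil H\rceil$ and $q=\lfloor\sqrt{H\ln H}\rfloor$. Then $n$ is polynomial in $H$ and the overhead is $\Omega(\sqrt{H\log n})$. On these models Theorem 3 is optimal up to a factor $O(\log n)$. Taking $q=\lfloor H/6\rfloor$ instead shows that no bound on the overhead can be both $o(H)$ and independent of $n$.

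### 4.3 Discussion of the Results

Theorem 1, like its counterpart in [1], concerns a fixed policy. It does not extend to the aggregated optimality equation, in which $T$ replaces $T_\mu$ in (1).

**Proposition 1.** *For every $n$ there is an MDP with $n$ states and $n$ actions such that $J^*$ varies by at most $H/4$ on each of at most $\lceil4n/H\rceil$ cells, while the solution of the aggregated optimality equation has error at least $H/2$ for every partition with fewer than $n$ clusters.*

*Proof.* Let $S=A=\{1,\dots,n\}$. Action $a$ leads to state $a$ and has reward $g(s,a)=s-\gamma a$. Then $J^*(s)=s$, so intervals of consecutive states provide the cells.

Let $v(s)$ be the average of the states in the cluster of $s$. The de-aggregated solution $V$ satisfies $V(s)=v(s)+\gamma M$, where $M=\max_a(V(a)-a)$. Hence $M=H\max_a(v(a)-a)$, which is at least $H/2$ if some cluster has two states. □

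Our construction uses $J_\mu$, so it does not accelerate a single policy evaluation. The constants are large and have not been optimised. The improvement in Theorem 1 is asymptotic and applies when $\log n=o(H^{1/6})$, which includes all models of size polynomial in $H$. Theorem 2 is not claimed to improve the best known bounds on policy loss.

## 5 Conclusions and Future Work

We have shown that the linear horizon overhead of uniformly aggregated policy evaluation can be reduced by the choice of partition alone. Up to logarithmic factors in the number of states, the overhead is at most $H^{3/4}$ for every model. Its worst-case order is $H^{1/2}$ when $c(P)H$ clusters are allowed.

For unrestricted dynamics we have not determined the optimal exponent, which lies between $1/2$ and $3/4$. It also remains open whether comparable partitions can be found by successive refinement, without first evaluating the policy on the concrete model.
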